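\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\uo}{\underline{o}}
\newcommand{\bo}{\bar{o}}
\newcommand{\uw}{\underline{w}}
\newcommand{\bw}{\bar{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Elementary Proof of the Optimal Taxation Theorem for Matching Markets with Regional Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Ikegami, Iwasaki, Matsushita, and Okumura study regional caps and floors in a transferable utility market with finitely many types. Taste shocks are separable, with smooth distribution functions, full support, and finite expected payoffs. Their main theorem states that the constrained welfare problem and its dual have unique solutions, and that the dual solution gives the optimal tax. This paper gives a short, self-contained proof from one discrete choice lemma and one algebraic identity, with no duality theorem or multiplier rule. The proof requires that the floors exhaust neither the slots of any region nor the supply of doctors. The original statement omits this condition but needs it: otherwise the dual has no solution and no tax meets the constraints. The welfare problem still has a unique solution in that case, provided its value is finite.

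\medskip
\noindent JEL Classification Codes: C61; C78; H20.\\
Keywords: Regional Constraints; Transferable Utility; Discrete Choice; Optimal Taxation.
\end{abstract}

\section{Introduction}

Regulators of matching markets often care about where matches take place. In Japan, for example, urban residency positions are rationed so that more doctors will train in rural prefectures \citep{KK}. \citet{IIMO}, henceforth IIMO, pursue the same goal with regional taxes and subsidies. Their main result (Theorem~1 there) says that a constrained welfare problem and its dual have unique solutions, and that the optimal tax can be read off the dual solution.

Their proof draws on several pieces of convex analysis. One lemma shows that the welfare functions of the two sides are strictly increasing and strictly convex. The Williams--Daly--Zachary theorem makes them differentiable, and a result on conjugates \citep[Proposition~D.14]{Galichon} turns this into uniqueness for the primal. Continuity of the primal objective gives a primal solution. Strong duality gives a dual solution, and complementary slackness is used for its uniqueness.

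This paper replaces that chain with two observations. First, the error in the linear approximation of a welfare function is the expected regret of agents who keep their old choices when utilities change. This gives differentiability and strict convexity together. Second, the dual objective minus the primal objective is a sum of five nonnegative terms. At an interior matching, this identity shows that the dual has a minimizer. At the matching demanded by that minimizer, all five terms vanish, which proves optimality and uniqueness in both problems. The only facts about optimization that we use are that a continuous function has a minimum on a compact set and that no feasible direction at a minimum has negative slope.

We keep the assumptions of IIMO on the shocks: separability, smooth distribution functions, full support, and finite expected payoffs. Their statement does need one correction. It allows floors that use up all the doctors, or all the slots of a region, and then it is false (Example~\ref{ex}). Theorem~\ref{thm} proves the whole statement in every other case. Proposition~\ref{prop} shows that in the excluded case the dual has no solution and no tax meets the constraints, while the primal solution is still unique if the primal value is finite.

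\paragraph{Related literature}
The model and the two programs are those of IIMO. An earlier version of their paper \citep{MIOTI} uses the Karush--Kuhn--Tucker theorem to identify dual solutions with equilibria. Step~2 of our proof reaches the same conditions directly. These two versions contain the only earlier proofs known to us.

Without regional constraints, the two programs are due to \citet{GS}, who generalize \citet{CS}. The idea of finding the equilibrium by minimizing the sum of the two welfare functions is theirs. \citet{DLMS} give a variational proof of existence and uniqueness for the logit case. Our identity is the usual Fenchel--Young proof of weak duality \citep{Rock} with its remainders kept.

The discrete choice facts in Lemma~\ref{lem:choice} are also known in substance. See \citet{McF} for the gradient formula, and \citet{NT}, \citet{Li}, and \citet{SF} for the inversion of demand. \citet{MNS} and \citet{BSF} control the curvature of the welfare function through pairwise differences of shocks and the probability of switching, as we do. We prove everything we use. What is new here is the short route to the constrained theorem and the exact condition under which it holds.

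\section{Model}

\paragraph{Matching market with regional constraints}
Let $X$ and $Y$ be nonempty finite sets of doctor types and slot types, with masses $n_x>0$ and $m_y>0$. The set $Y$ is partitioned into nonempty regions $z\in Z$, and $z(y)$ is the region of $y$. Put $N=\sum_x n_x$ and $M_z=\sum_{y\in z}m_y$. For matrices in $\R^{X\times Y}$, write $\ip{\mu}{U}=\sum_{x,y}\mu_{xy}U_{xy}$ and $\|U\|=\max_{x,y}|U_{xy}|$.

A \emph{matching} is a matrix $\mu\in\R_+^{X\times Y}$ whose unmatched masses
\[
\mu_{x0}=n_x-\sum_{y\in Y}\mu_{xy},\qquad \mu_{0y}=m_y-\sum_{x\in X}\mu_{xy}
\]
are nonnegative. It is \emph{interior} if all $\mu_{xy}$, $\mu_{x0}$, and $\mu_{0y}$ are positive. Each region has a floor and a cap, with $0\le\uo_z<\bo_z\le\infty$. A matching is \emph{admissible} if $\mu_z:=\sum_{x\in X}\sum_{y\in z}\mu_{xy}$ lies in $[\uo_z,\bo_z]$ for every $z$. As in IIMO, we assume throughout that
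\begin{equation}\label{eq:feas}
\uo_z\le M_z\ \text{ for all } z,\qquad \sum_z\uo_z\le N .
\end{equation}
The floors are \emph{slack} if all these inequalities are strict.

The matrix $\mu_{xy}=(n_x/N)(m_y/M_{z(y)})\,q_{z(y)}$ has regional totals $q_z$. With $q_z=\uo_z$, it is an admissible matching. If the floors are slack, taking $q_z$ slightly above $\uo_z$ gives
\begin{equation}\label{eq:interior}
\text{an interior matching $\mu^\circ$ with }\ \uo_z<\mu^\circ_z<\bo_z\ \text{ for all } z .
\end{equation}

\paragraph{Unobserved heterogeneity}
Let $X_0=X\cup\{0\}$ and $Y_0=Y\cup\{0\}$, where $0$ means staying unmatched. A doctor of type $x$ draws $\epsilon\in\R^{Y_0}$ from $P_x$, and a slot of type $y$ draws $\eta\in\R^{X_0}$ from $Q_y$. Together they produce $\Phi_{xy}+\epsilon_y+\eta_x$. Apart, they receive $\epsilon_0$ and $\eta_0$. For utilities $U,V\in\R^{X\times Y}$, always extended by $U_{x0}=V_{0y}=0$, the welfare of the two sides is
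\[
G(U)=\sum_x n_x\,\E_{P_x}\max_{y\in Y_0}(U_{xy}+\epsilon_y),\qquad
H(V)=\sum_y m_y\,\E_{Q_y}\max_{x\in X_0}(V_{xy}+\eta_x).
\]

\begin{ass}\label{ass}
Every $P_x$ and $Q_y$ has a continuously differentiable distribution function and full support. The functions $G$ and $H$ are finite.\footnote{The first sentence is Assumptions~3 and~4 of IIMO. Their Assumptions~1 and~2, independence and separability, lead to the aggregate model described here, and they take $G$ and $H$ to be finite throughout. They also list pairs with a null type in their programs. Such pairs carry no systematic surplus or tax, so we index by $X\times Y$.}
\end{ass}

Define $G^*(\mu)=\sup_U\{\ip{\mu}{U}-G(U)\}$, and $H^*$ likewise. The \emph{social surplus} of a matching is
\[
W(\mu)=\ip{\mu}{\Phi}-G^*(\mu)-H^*(\mu)\in[-\infty,\infty).
\]

\paragraph{Equilibrium under a taxation policy}
A \emph{policy} $w\in\R^Z$ charges $w_z$ on each match in region $z$. Write $\Phi-w$ for the matrix $(\Phi_{xy}-w_{z(y)})$. Following IIMO, an \emph{aggregate equilibrium} under $w$ is a triple $(\mu,U,V)$ that solves
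\begin{align}
&\text{maximize }\ W(\mu)-\textstyle\sum_z w_z\mu_z\ \text{ over all matchings},\tag{$\mathrm P_w$}\\
&\text{minimize }\ G(U)+H(V)\ \text{ subject to }\ U+V\ge\Phi-w.\tag{$\mathrm D_w$}
\end{align}
Its \emph{welfare} is the sum of payoffs and tax revenue, $G(U)+H(V)+\sum_z w_z\mu_z$. A policy is \emph{optimal} if it maximizes welfare among the policies whose equilibrium matching is admissible.

\paragraph{The policymaker's problem}
For $\theta=(U,V,\bw,\uw)$ with $\bw,\uw\in\R^Z$, put
\begin{align*}
B(\theta)&=G(U)+H(V)+\sum_z\bo_z\bw_z-\sum_z\uo_z\uw_z,\\
s_{xy}(\theta)&=U_{xy}+V_{xy}-\Phi_{xy}+\bw_{z(y)}-\uw_{z(y)}.
\end{align*}
If $\bo_z=\infty$, then $\bw_z$ is fixed at zero and all terms containing it are dropped. The primal and dual programs of IIMO are
\begin{align}
&\text{maximize }\ W(\mu)\ \text{ over admissible matchings},\tag{P}\\
&\text{minimize }\ B(\theta)\ \text{ subject to }\ s(\theta)\ge0,\ \bw\ge0,\ \uw\ge0.\tag{D}
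\end{align}

\section{Theoretical Results}

\subsection{The Role of Slack Floors}

Condition \eqref{eq:feas} alone does not guarantee that (D) has a solution.

\begin{example}\label{ex}
Take one type on each side, both of mass $1$, with $\Phi=0$, a floor of $1$, and no cap. With independent centered Gumbel shocks, $G(U)=\log(1+e^U)$ and $H(V)=\log(1+e^V)$. All the assumptions of IIMO hold. Feasibility in (D) requires $\uw\le U+V$, so
\[
B(\theta)\ge\log(1+e^{-U})+\log(1+e^{-V})>0 .
\]
Along $U=V=t$ and $\uw=2t$, however, $B(\theta)\to0$ as $t\to\infty$. The infimum is not attained.
\end{example}

Under any finite subsidy, some agents prefer to stay unmatched. IIMO obtain a dual solution from Slater's condition for affine constraints. That condition also asks for a feasible point in the relative interior of the domain of the objective, and the example has none.

\subsection{Preliminary Results}

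Let $d_{xy}(U)$ be the mass of type-$x$ doctors for whom $y$ maximizes $U_{xy}+\epsilon_y$ over $Y_0$. The next lemma is stated for $G$. By symmetry it also holds for $H$.

\begin{lemma}\label{lem:choice}
Under Assumption~\ref{ass}:
\begin{enumerate}
\item[(a)] For every $U$, ties have probability zero, and each type chooses each option in $Y_0$ with positive probability.
\item[(b)] There is a function $\rho$, with $\rho(t)\to0$ as $t\downarrow0$, such that for all $U$ and all $\Delta\ne0$,
\[
0<G(U+\Delta)-G(U)-\ip{d(U)}{\Delta}\le\|\Delta\|\,\rho(\|\Delta\|).
\]
\item[(c)] If $\mu$ is an interior matching, then $G(U)-\ip{\mu}{U}\to\infty$ as $\|U\|\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

By (b), $G$ is differentiable with $\nabla G=d$, and $U$ is the only minimizer of $G-\ip{\nabla G(U)}{\cdot}$. In particular, $\nabla G$ is injective. Conversely, any minimizer $U$ of $G-\ip{\mu}{\cdot}$ satisfies $\mu=\nabla G(U)$. By the definition of $G^*$, therefore,
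\begin{equation}\label{eq:FY}
\Gamma_G(\mu,U):=G(U)+G^*(\mu)-\ip{\mu}{U}\ge0,\quad\text{with equality iff }\mu=\nabla G(U).
\end{equation}
Define $\Gamma_H$ in the same way. By (c) and continuity, $W$ is finite at every interior matching.

For any $\theta$ and any matching $\mu$ with $W(\mu)$ finite, expanding the right side below gives the \emph{gap identity}
\begin{equation}\label{eq:gap}
\begin{split}
B(\theta)-W(\mu)={}&\Gamma_G(\mu,U)+\Gamma_H(\mu,V)+\ip{\mu}{s(\theta)}\\
&+\sum_z(\bo_z-\mu_z)\,\bw_z+\sum_z(\mu_z-\uo_z)\,\uw_z .
\end{split}
\end{equation}
When $\mu$ is admissible and $\theta$ is feasible, every term on the right is nonnegative.

\subsection{Existence and Uniqueness of the Optimal Policy}

\begin{theorem}\label{thm}
Suppose that Assumption~\ref{ass} holds and the floors are slack.
\begin{enumerate}
\item Programs \textup{(P)} and \textup{(D)} have unique solutions $\mu^*$ and $(U^*,V^*,\bw^*,\uw^*)$, and their values are equal.
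\item Every policy has exactly one aggregate equilibrium. The policy $w^*=\bw^*-\uw^*$ is the unique optimal policy, and its equilibrium is $(\mu^*,U^*,V^*)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thm}.
\end{proof}

Since $\bw^*$ and $\uw^*$ are nonnegative, $w^*$ is the policy that IIMO write with indicator functions. The next result covers the remaining markets. It is not used in the proof of Theorem~\ref{thm}.

\begin{prop}\label{prop}
Suppose that Assumption~\ref{ass} and \eqref{eq:feas} hold, but the floors are not slack. Then \textup{(D)} has no solution, and no policy has an admissible equilibrium matching. Program \textup{(P)} has a unique solution provided its value is finite, as it is whenever the shocks have finite means.\footnote{The proviso is implicit in IIMO, who treat $W$ as continuous on the feasible set.}
\end{prop}
\begin{proof}
See Appendix~\ref{app:prop}.
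\end{proof}

\section{Conclusion}

Under Assumption~\ref{ass}, an optimal regional tax exists exactly when the floors are slack, and it is then unique. Each hypothesis has a clear task in the proof. Slack floors make the sublevel sets of the dual compact. Smoothness rules out ties, which pins down the matching. Full support makes demand positive and injective, which pins down the utilities and the taxes. Since smoothness has no other use, it can be replaced by the condition that no difference of two coordinates of a shock vector has an atom.

\begin{thebibliography}{99}

\bibitem[Brandt et~al.(2026)]{BSF}
Brandt, F., J.~R.-V. S{\o}rensen, and M. Fosgerau. 2026. ``Locally Lipschitz Demand and Inverse Demand in Additive Random Utility Models.'' arXiv:2612.24629.

\bibitem[Choo and Siow(2006)]{CS}
Choo, E., and A. Siow. 2006. ``Who Marries Whom and Why.'' \emph{Journal of Political Economy} 114: 175--201.

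\bibitem[Decker et~al.(2013)]{DLMS}
Decker, C., E.~H. Lieb, R.~J. McCann, and B.~K. Stephens. 2013. ``Unique Equilibria and Substitution Effects in a Stochastic Model of the Marriage Market.'' \emph{Journal of Economic Theory} 148: 778--792.

\bibitem[Galichon(2016)]{Galichon}
Galichon, A. 2016. \emph{Optimal Transport Methods in Economics}. Princeton University Press.

\bibitem[Galichon and Salani\'e(2022)]{GS}
Galichon, A., and B. Salani\'e. 2022. ``Cupid's Invisible Hand: Social Surplus and Identification in Matching Models.'' \emph{Review of Economic Studies} 89: 2600--2629.

\bibitem[Ikegami et~al.(2022)]{IIMO}
Ikegami, K., A. Iwasaki, A. Matsushita, and K. Okumura. 2022. ``Evaluating the Efficiency of Regulation in Matching Markets with Distributional Disparities.'' arXiv:2205.14387, revised version.

\bibitem[Kamada and Kojima(2015)]{KK}
Kamada, Y., and F. Kojima. 2015. ``Efficient Matching under Distributional Constraints: Theory and Applications.'' \emph{American Economic Review} 105: 67--99.

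\bibitem[Li(2018)]{Li}
Li, L. 2018. ``A General Method for Demand Inversion.'' arXiv:1802.04444.

\bibitem[Matsushita et~al.(2022)]{MIOTI}
Matsushita, A., K. Ikegami, K. Okumura, Y. Tomita, and A. Iwasaki. 2022. ``Regulating Matching Markets with Constraints: Data-driven Taxation.'' Earlier version of arXiv:2205.14387.

\bibitem[McFadden(1981)]{McF}
McFadden, D. 1981. ``Econometric Models of Probabilistic Choice.'' In \emph{Structural Analysis of Discrete Data with Econometric Applications}, edited by C.~F. Manski and D. McFadden. MIT Press.

\bibitem[M\"uller et~al.(2022)]{MNS}
M\"uller, D., Y. Nesterov, and V. Shikhman. 2022. ``Discrete Choice Prox-Functions on the Simplex.'' \emph{Mathematics of Operations Research} 47: 485--507.

\bibitem[Norets and Takahashi(2013)]{NT}
Norets, A., and S. Takahashi. 2013. ``On the Surjectivity of the Mapping between Utilities and Choice Probabilities.'' \emph{Quantitative Economics} 4: 149--155.

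\bibitem[Rockafellar(1970)]{Rock}
Rockafellar, R.~T. 1970. \emph{Convex Analysis}. Princeton University Press.

\bibitem[S{\o}rensen and Fosgerau(2022)]{SF}
S{\o}rensen, J.~R.-V., and M. Fosgerau. 2022. ``How McFadden Met Rockafellar and Learned to Do More with Less.'' \emph{Journal of Mathematical Economics} 100: 102629.

\end{thebibliography}

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:choice}}\label{app:lemma}

\noindent\emph{(a)} For $a\ne b$, the difference $\epsilon_a-\epsilon_b$ has no atom, so ties have probability zero.\footnote{This is immediate if $P_x$ has a density. In general, fix $c\in\R$ and $R>0$, and let $\phi(\alpha,\beta)$ be the probability that $\epsilon_a-c\le\alpha$, $\epsilon_b\le\beta$, and all other coordinates are at most $R$. The function $\phi$ is continuously differentiable. Its measure gives a square $(\tau,\tau+h]^2\subset[-R,R]^2$ the mass $\int_\tau^{\tau+h}[\partial_1\phi(\alpha,\tau+h)-\partial_1\phi(\alpha,\tau)]\,d\alpha$, which is $o(h)$ uniformly in $\tau$. The diagonal over $(-R,R]$ is covered by $k$ such squares with $h=2R/k$. Letting $k\to\infty$ and then $R\to\infty$ gives $P_x(\epsilon_a-\epsilon_b=c)=0$.}
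The shocks for which a given option is the only best one form a nonempty open set. By full support, this set has positive probability.

\medskip
\noindent\emph{(b)} Let $b$ be the option that a doctor chooses under $U$, and set $\Delta_{x0}=0$. Then
\begin{multline*}
G(U+\Delta)-G(U)-\ip{d(U)}{\Delta}\\
=\sum_x n_x\,\E_{P_x}\Bigl[\max_{a\in Y_0}(U_{xa}+\Delta_{xa}+\epsilon_a)-(U_{xb}+\Delta_{xb}+\epsilon_b)\Bigr].
\end{multline*}
The bracket is her regret from keeping $b$. It lies in $[0,2\|\Delta\|]$, and it is positive exactly when, for some $a\ne b$,
\begin{equation}\label{eq:switch}
0\le(U_{xb}+\epsilon_b)-(U_{xa}+\epsilon_a)<\Delta_{xa}-\Delta_{xb}.
\end{equation}
Since $\Delta\ne0$ and $\Delta_{x0}=0$, we have $\Delta_{xa}>\Delta_{xb}$ for some $x,a,b$. Choose $\epsilon_b-\epsilon_a$ to satisfy \eqref{eq:switch} strictly, and the other coordinates very low. On this nonempty open set of shocks, $b$ is chosen and regret is positive. Full support gives the lower bound.

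Condition \eqref{eq:switch} confines $\epsilon_b-\epsilon_a$ to an interval of length at most $2\|\Delta\|$. So the upper bound holds with
\[
\rho(t)=2\sum_x n_x\sum_{a\ne b}\ \sup_{c\in\R}P_x(c\le\epsilon_b-\epsilon_a\le c+2t).
\]
This tends to zero with $t$, because a continuous distribution function on $\R$ is uniformly continuous.

\medskip
\noindent\emph{(c)} Let $u_x=\max_{y\in Y_0}U_{xy}$ and $r=\max_y\epsilon_y-\min_y\epsilon_y$. Trying the option with the highest $U_{xy}$, and then the option with the highest $\epsilon_y$, shows that
\[
\max_y(U_{xy}+\epsilon_y)\ge u_x+\max_y\epsilon_y-\min\{r,2\|U\|\}.
\]
Hence, for every matching $\mu$,
\begin{equation}\label{eq:growth}
G(U)-\ip{\mu}{U}\ge G(0)+\sum_x\sum_{y\in Y_0}\mu_{xy}(u_x-U_{xy})-\sum_x n_x\,\E_{P_x}\min\{r,2\|U\|\}.
\end{equation}
Let $\delta$ be the least $\mu_{xy}$ over $X\times Y_0$, which is positive if $\mu$ is interior. Since $U_{x0}=0$, some $u_x-U_{xy}$ is at least $\|U\|$, so the double sum is at least $\delta\|U\|$. The last sum is $o(\|U\|)$ as $\|U\|\to\infty$, by bounded convergence. \qed

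\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}

\noindent\underline{Step 1: (D) has a solution.}
The point $\theta_0=(\Phi,0,0,0)$ is feasible. Let $K$ be the closed set of feasible $\theta$ with $B(\theta)\le B(\theta_0)$. Apply \eqref{eq:gap} with the matching $\mu^\circ$ of \eqref{eq:interior}. On $K$, the five terms are nonnegative and their sum is bounded, so each is bounded. The first two bound $U$ and $V$, by Lemma~\ref{lem:choice}(c). The last two bound $\bw$ and $\uw$, since $\uo_z<\mu^\circ_z<\bo_z$. Thus $K$ is compact, and $B$ attains its minimum.

\medskip
\noindent\underline{Step 2: the gap vanishes.}
Let $\theta^*=(U^*,V^*,\bw^*,\uw^*)$ solve (D), and put $\mu^*=\nabla G(U^*)$. All entries of $\mu^*$ are positive, so lowering any $U_{xy}$ lowers $B$. Hence $s(\theta^*)=0$. Now consider three moves that leave $s$ unchanged.
\begin{itemize}
\item Add $t$ to one $U_{xy}$ and subtract $t$ from $V_{xy}$. Both signs of $t$ are allowed, so $\nabla H(V^*)=\mu^*$. By Lemma~\ref{lem:choice}(a) for both sides, $\mu^*$ is an interior matching.
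\item If $\bo_z<\infty$, add $t$ to $\bw_z$ and subtract $t$ from every $U_{xy}$ with $y\in z$. The slope of $B$ is $\bo_z-\mu^*_z$. It must be nonnegative, and zero if $\bw^*_z>0$.
\item Add $t$ to $\uw_z$ and to every $U_{xy}$ with $y\in z$. The slope of $B$ is $\mu^*_z-\uo_z$. It must be nonnegative, and zero if $\uw^*_z>0$.
\end{itemize}
So $\mu^*$ is admissible, and all five terms of \eqref{eq:gap} vanish at $(\mu^*,\theta^*)$.

\medskip
\noindent\underline{Step 3: optimality and uniqueness.}
We have $B(\theta^*)=W(\mu^*)$, while $B\ge W$ on all feasible pairs. So $\mu^*$ solves (P), and all five terms vanish at every pair of solutions.

If $\mu$ solves (P), the first term at $(\mu,\theta^*)$ gives $\mu=\nabla G(U^*)=\mu^*$, by \eqref{eq:FY}. If $\theta$ solves (D), consider $(\mu^*,\theta)$. The first two terms give $U=U^*$ and $V=V^*$, since $\nabla G$ and $\nabla H$ are injective. The third gives $s(\theta)=0$, so $\bw-\uw=w^*$. The last two give $\bw_z\uw_z=0$, since $\mu^*_z$ cannot equal both $\uo_z$ and $\bo_z$. Thus $\bw$ and $\uw$ are the positive and negative parts of $w^*$. This proves part~1.

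\medskip
\noindent\underline{Step 4: the optimal policy.}
Fix a policy $w$, and apply Steps~1--3 to the market with surplus $\Phi-w$, zero floors, and no caps. Its floors are slack, and its primal is $(\mathrm P_w)$. Its dual is $(\mathrm D_w)$ with an extra variable $\uw$, which is zero at the solution because an interior matching exceeds the zero floors. So $w$ has exactly one aggregate equilibrium, and it satisfies
\begin{equation}\label{eq:clear}
\mu=\nabla G(U)=\nabla H(V),\qquad U+V=\Phi-w .
\end{equation}
Conversely, a triple satisfying \eqref{eq:clear} makes the gap of that market vanish with $\uw=0$, so it is the equilibrium. By Step~2, $(\mu^*,U^*,V^*)$ is therefore the equilibrium under $w^*$.

By \eqref{eq:FY} and \eqref{eq:clear}, the welfare $G(U)+H(V)+\sum_z w_z\mu_z$ of any equilibrium equals $W(\mu)$. If $\mu$ is admissible, this is at most $W(\mu^*)$, with equality only if $\mu=\mu^*$. In that case \eqref{eq:clear} gives $U=U^*$ and $V=V^*$, and hence $w=w^*$. This proves part~2. \qed

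\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}

An interior matching has $\mu_z<M_z$ and $\sum_z\mu_z<N$. When the floors are not slack, it therefore cannot be admissible. Step~2 does not use slackness, and it would turn a solution of (D) into an admissible interior matching. So (D) has no solution. Equation \eqref{eq:clear} was derived without reference to the actual floors, and it makes every equilibrium matching interior. So none is admissible.

The function $W$ is an infimum of affine functions, so it is upper semicontinuous. It attains its maximum on the nonempty compact set of admissible matchings. If the shocks have finite means, then $\E_{P_x}r<\infty$, so \eqref{eq:growth} and its analogue for $H$ make $W$ finite at every matching.

Suppose that the maximum is finite and is attained at $\mu\ne\mu'$, with midpoint $\bar\mu$. We use the standard passage from uniform smoothness to strict convexity of the conjugate. Let $\Delta=t(\mu-\mu')$ with $t>0$. For every $U$, Lemma~\ref{lem:choice}(b) applied to $\Delta$ and $-\Delta$ gives
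\begin{align*}
G^*(\mu)+G^*(\mu')&\ge\ip{\mu}{U+\Delta}-G(U+\Delta)+\ip{\mu'}{U-\Delta}-G(U-\Delta)\\
&\ge2\bigl[\ip{\bar\mu}{U}-G(U)\bigr]+\ip{\mu-\mu'}{\Delta}-2\|\Delta\|\,\rho(\|\Delta\|).
\end{align*}
For small $t$, the last two terms add up to a positive number that does not depend on $U$. Taking the supremum over $U$ yields $G^*(\mu)+G^*(\mu')>2G^*(\bar\mu)$. Since $H^*$ is convex, the admissible matching $\bar\mu$ has $W(\bar\mu)>W(\mu)$, a contradiction. \qed

\end{document}
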